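# A Short Proof of the Bounds on Maximum Aggregate Play in Strategic Interaction on Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Chadha and Kulkarni [4] studied a public goods game with imperfect substitutes on a network $G$ with independence number $\alpha$. For substitutability factors $\delta$ between an explicit threshold $\eta(G)$ and $1$, they showed that aggregate play is maximized by an equilibrium supported on $\alpha$ independent cliques. They deduced that, for $\alpha\ge2$, the maximum lies between $\alpha$ and $\alpha+1+\frac1{\alpha-1}$ times the effort of an isolated agent. The lower value is exact if the maximum independent set is unique. We give a self-contained proof of these statements, on the whole range $\eta(G)\le\delta\le1$, based on one exchange of effort among four agents. We also give short proofs of their bounds on aggregate play for trees when $\frac12\le\delta\le1$, and of their welfare bounds, the upper one in a corrected form.

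## 1 Introduction

When agents benefit from the work of their neighbours, the network shapes who contributes and who free-rides. The resulting games usually have many equilibria. A planner would like to know how much total effort they can generate without having to list them.

Bramoullé and Kranton [1] introduced such a game with perfectly substitutable efforts. Pandit and Kulkarni [8] proved that its maximum aggregate play is $e^*\alpha$, where $e^*$ is the effort of an isolated agent and $\alpha$ is the independence number. Bramoullé, Kranton and D'Amours [2] allowed the efforts of neighbours to be discounted by a factor $\delta\le1$, in which case a maximum independent set may fail to support an equilibrium.

The main result of Chadha and Kulkarni [4, Theorems 3.3–3.5] describes what takes its place when $\eta(G)\le\delta\le1$. The maximum is attained on $\alpha$ disjoint cliques with no links between them. It is at least $e^*\alpha$ and, for $\alpha\ge2$, at most $e^*\big(\alpha+1+\frac1{\alpha-1}\big)$. It equals $e^*\alpha$ if the maximum independent set is unique.

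Most of the proof of that result lies in a companion paper [3]. There, an algorithm builds cliques around a maximum independent set, and a sequence of lemmas shows that its output is an equilibrium. The best value over such equilibria is then shown to be monotone under graph inclusion, and an induction compares it with all other equilibria. The lower bound in [4] uses two further theorems, from [2] and [8].

Our proof needs none of these steps. We take a maximizer of the potential of the game with as few active agents as possible. If these agents do not form independent cliques, one explicit exchange of effort removes an agent without lowering the potential, which is a contradiction. The rest is counting. No equilibrium has to be constructed, and no free-rider's incentive has to be checked, because every maximizer of the potential is an equilibrium.

Several ideas come from earlier work. The potential and its use in studying aggregate play are due to [2], and the potential also appears in [3]. Shifting weight in an optimizer of smallest support is the method of Motzkin and Straus [7]. Our exchange works when $\delta_0\le\delta\le1$, where $\delta_0=(\sqrt5-1)/2$. This constant occurs in [3], and it is the stability threshold of a four-node chain in the ecological model of Marcus, Turner and Bunin [5].

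The closest result to our exchange step is due to Misiak and Dziubiński [6, Theorem 10]: for $\delta_0<\delta<1$, the active agents of every *stable* equilibrium form disjoint cliques. We therefore claim no novelty for the clique structure or its threshold. A maximizing equilibrium need not be asymptotically stable, however, and the result of [4] includes cases with $\delta=\delta_0$ (see Example 3.1) and with $\delta=1$. Our contribution is a direct argument that covers the closed interval and uses neither stability theory nor eigenvalues.

### 1.1 Organisation of the paper

Section 2 sets up the game, its potential and the threshold $\eta(G)$. Section 3.1 completes the proof of the main result. Section 3.2 treats welfare and corrects an upper bound in [4], and Section 4 treats trees. Section 5 concludes. The proofs for welfare and trees, on which the main result does not depend, are in the Appendix.

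## 2 Model

Let $G$ be a simple undirected graph on a set $V$ of $n$ agents, with adjacency matrix $A=(a_{ij})$. Write $\alpha$ for the largest size of an independent set and $\omega$ for the largest size of a clique. Disjoint nonempty cliques are *independent* if no link joins two of them. The characteristic vector of $S\subseteq V$ is $\mathbf 1_S$.

Fix $\delta\in(0,1]$. Agent $i$ chooses an effort $x_i\ge0$ and is called *active* if $x_i>0$. Her utility is $b(\mathcal C_i(x))-cx_i$, where
$$\mathcal C_i(x)=x_i+\delta\sum_{j\in V}a_{ij}x_j .$$
Here $c>0$, the function $b$ is differentiable, increasing and strictly concave, and $b'(e^*)=c$ for some $e^*>0$. Her best response is therefore $\max\{0,\ e^*-\delta\sum_j a_{ij}x_j\}$.

The *aggregate play* of $x$ is $E(x)=\sum_i x_i$, and $E^*(\delta,G)$, or simply $E^*$, is its maximum over Nash equilibria. Equilibria scale with $e^*$, so **we take $e^*=1$ except in the statements of theorems.**

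### 2.1 Characterization of Nash equilibria of the game

By the formula for best responses, $x\ge0$ is an equilibrium exactly when
$$\mathcal C_i(x)\ge1\ \text{ for all } i,\qquad \mathcal C_i(x)=1\ \text{ for all active } i. \tag{1}$$
Up to a factor of $2$, the potential of [2] is
$$F(x)=2E(x)-x^\top(I+\delta A)x .$$

**Lemma 2.1.** *The function $F$ attains a maximum on $\mathbb R^n_{\ge0}$, and this maximum equals $E^*$. Every maximizer is an equilibrium with aggregate play $E^*$.*

*Proof.* For $x\ge0$ we have $F(x)\le\sum_i(2x_i-x_i^2)$, which tends to $-\infty$ as $\|x\|\to\infty$. So a maximizer exists. As a function of $x_i$ alone, $F$ equals
$$2x_i\Big(1-\delta\sum_j a_{ij}x_j\Big)-x_i^2$$
plus a constant. Its unique maximizer on $[0,\infty)$ is the best response of $i$, so every maximizer of $F$ is an equilibrium. Finally, at any equilibrium, (1) gives $x^\top(I+\delta A)x=\sum_i x_i\mathcal C_i(x)=E(x)$, and hence $F(x)=E(x)$. ∎

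### 2.2 The threshold $\eta(G)$

If $G$ has no links, every agent plays $1$ and there is nothing to prove. Whenever $\eta(G)$ appears we assume $\omega\ge2$ and, as in [4], set
$$\eta(G)=\max\left\{\frac{\omega-3+\sqrt{(\omega-3)^2+4(\omega-1)}}{2(\omega-1)},\ \ \frac{\alpha(\omega-1)-\omega}{\alpha(\omega-1)}\right\}.$$
Recall that $\delta_0=(\sqrt5-1)/2$, so that $\delta\ge\delta_0$ means $\delta^2+\delta-1\ge0$. For $s\ge1$ define
$$g(s)=\frac{s}{1+(s-1)\delta}=\frac1{\delta+(1-\delta)/s},$$
which is nondecreasing in $s$. We use the hypothesis $\delta\in[\eta(G),1]$ only through its two consequences
$$\delta\ge\delta_0\qquad\text{and}\qquad(\alpha-1)\,g(\omega)\le\alpha. \tag{2}$$
To check them, note that the first entry of $\eta(G)$ is the positive root of $q(s)=(\omega-1)s^2-(\omega-3)s-1$. Thus $q(\delta)\ge0$, and
$$\delta^2+\delta-1=q(\delta)+(\omega-2)\delta(1-\delta)\ge0 .$$
The second entry gives $\alpha\big(1+(\omega-1)\delta\big)\ge(\alpha-1)\omega$, which is the other inequality.

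## 3 Aggregate play and welfare

We first prove the main result, and then turn to its consequences for welfare. Theorems 3.3–3.5 carry the same numbers as in [4].

### 3.1 Maximum aggregate play

The lower bound comes from evaluating the potential at one point.

**Theorem 3.1.** *Let $\delta\in(0,1]$ and let $S$ be a maximum independent set. Then $E^*(\delta,G)\ge e^*\alpha$. If equality holds, then $e^*\mathbf 1_S$ is an equilibrium.*

*Proof.* We have $F(\mathbf 1_S)=\alpha$. Both claims follow from Lemma 2.1. ∎

#### 3.1.1 Independent Clique Equilibria (ICE)

**Definition 3.1** ([3, 4]). An *independent clique equilibrium* (ICE) is an equilibrium whose active agents form a union of independent cliques.

Let $K$ be one of the cliques of an ICE $x$. Adding the equations $\mathcal C_i(x)=1$ over $i\in K$ shows that the total effort on $K$ is $g(|K|)$. For $\delta<1$, subtracting two of them shows that this effort is shared equally. Also, choosing one agent from each clique gives an independent set. Hence an ICE $x$ with $k$ cliques satisfies
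$$E(x)\le k\,g(\omega)\qquad\text{and}\qquad k\le\alpha. \tag{3}$$

The next theorem contains the exchange argument.

**Theorem 3.2.** *For every network $G$ and every $\delta\in[\delta_0,1]$, the maximum aggregate play is attained by an ICE.*

*Proof.* Among the maximizers of $F$ on $\mathbb R^n_{\ge0}$, choose $x$ with the fewest active agents. By Lemma 2.1, $x$ is an equilibrium and $E(x)=E^*$.

Suppose that $x$ is not an ICE. Then some component of the subgraph induced by the active agents is not a clique. So there are distinct nonadjacent active agents $u,w$ with a common active neighbour $v$. Label them so that $x_u\le x_w$.

Agent $u$ has an active neighbour $t\ne v$ that is not adjacent to $v$. Otherwise every active neighbour of $u$ other than $v$ would contribute equally to $\mathcal C_u(x)$ and $\mathcal C_v(x)$, and (1) would give
$$0=\mathcal C_v(x)-\mathcal C_u(x)\ \ge\ (1-\delta)(x_v-x_u)+\delta x_w\ \ge\ (2\delta-1)x_u\ >\ 0 .$$
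Thus $t,u,v,w$ is a path on four distinct active agents, and $a_{tv}=a_{uw}=0$.

Now let $u$ pass all her effort to $v$, and let $w$ pass the amount $\delta x_u$ to $t$. That is, put $y=x+x_uz$, where
$$(z_t,z_u,z_v,z_w)=(\delta,\,-1,\,1,\,-\delta)$$
and $z$ vanishes elsewhere. Then $y\ge0$, since $\delta x_u\le x_w$. Moreover $y_u=0$ and no new agent is active, so $y$ has fewer active agents than $x$.

In the expansion of $F(y)-F(x)$, the linear term $2x_u\sum_i z_i(1-\mathcal C_i(x))$ vanishes by (1). Therefore
$$
\begin{aligned}
F(y)-F(x)&=-x_u^2\,z^\top(I+\delta A)z\\
&=-x_u^2\big[\,2+2\delta^2+2\delta(-\delta-1-\delta-a_{tw}\delta^2)\,\big]\\
&=2x_u^2\,(\delta^2+\delta-1+a_{tw}\delta^3)\ \ge\ 0 .
\end{aligned}
$$
So $y$ is also a maximizer, contradicting the choice of $x$. ∎

The three parts of the main result now follow from (2) and (3).

**Theorem 3.3.** *If $\delta\in[\eta(G),1]$, the maximum aggregate play is attained by an ICE with exactly $\alpha$ cliques.*

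*Proof.* If $E^*=\alpha$, take the equilibrium $\mathbf 1_S$ of Theorem 3.1. Otherwise $E^*>\alpha$. Take the ICE of Theorem 3.2, and let $k$ be its number of cliques. By (2) and (3),
$$(\alpha-1)\,g(\omega)\le\alpha<E^*\le k\,g(\omega).$$
Hence $k>\alpha-1$, and so $k=\alpha$. ∎

**Theorem 3.4.** *If $\delta\in[\eta(G),1]$, then*
$$e^*\alpha\ \le\ E^*(\delta,G)\ \le\ e^*\Big(\alpha+1+\frac1{\alpha-1}\Big),$$
*where the right side is read as $+\infty$ when $\alpha=1$.*

*Proof.* The lower bound is Theorem 3.1. Theorem 3.2 and (3) give $E^*\le\alpha\,g(\omega)$. For $\alpha\ge2$, (2) bounds this by $\frac{\alpha^2}{\alpha-1}=\alpha+1+\frac1{\alpha-1}$. ∎

**Theorem 3.5.** *If $\delta\in[\eta(G),1]$ and $S$ is the only maximum independent set of $G$, then $E^*(\delta,G)=e^*\alpha$, and the equilibrium $e^*\mathbf 1_S$ attains this value.*

*Proof.* In the ICE of Theorem 3.3, every choice of one agent per clique is a maximum independent set, and so equals $S$. The cliques are therefore the singletons of $S$, and by (1) each of these agents plays $1$. ∎

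This completes the proof of the main result. The following example shows that the constant in Theorem 3.2 cannot be lowered, and why we chose a maximizer with fewest active agents.

**Example 3.1.** Let $G$ be the path $1,2,3,4$, for which $\eta(G)=\delta_0$, and let $\delta<1$. Equilibrium efforts are at most $1$, so agents $1$ and $4$ are always active. In an ICE, one of the middle agents, say $3$, must then be inactive. This gives $x_4=1$ and $x_2\in\{0,\frac1{1+\delta}\}$. The condition $\mathcal C_3(x)\ge1$ forces $x_2=\frac1{1+\delta}$ and $\delta\ge\delta_0$. So no ICE exists for $\delta<\delta_0$.

At $\delta=\delta_0$ the ICEs are $(\delta,\delta,0,1)$ and its mirror image, and both have $\mathcal C_i=1$ for all $i$. The whole segment between them consists of maximizing equilibria. None of these is isolated, and the interior ones are not ICEs. □

### 3.2 Maximum welfare

Let $W(x)=\sum_i b(\mathcal C_i(x))-cE(x)$, and let $W^*(\delta,G)$ be its maximum over equilibria. Write $d_{\min}$ and $d_{\max}$ for the smallest and largest degrees of $G$.

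**Theorem 3.6.** *Let $n\ge2$ and $\delta\in(0,1]$, and put*
$$W_0=n\big(b(e^*)-ce^*\big),\qquad \sigma_b=\frac{b\big(e^*+\delta(n-1)e^*\big)-b(e^*)}{c\,\delta(n-1)e^*}.$$
*Then*
$$W_0+c\big((1+\delta d_{\min})\sigma_b-1\big)E^*(\delta,G)\ \le\ W^*(\delta,G)\ \le\ W_0+c\,\delta d_{\max}\,E^*(\delta,G).$$

For $\delta\in[\eta(G),1]$, inserting Theorems 3.4 and 3.5 gives the lower bounds of [4, Theorem 3.6]. The upper bounds printed in the arXiv version of [4] have $\sigma_b\,\delta d_{\max}$ in place of $\delta d_{\max}$. They are false with this extra factor.

To see this, take the path on three nodes, with $\delta\in[\delta_0,1]$ and $b(s)=-\frac c4\exp(4-4s)$. Then $\sigma_b<\frac1{8\delta}$, so the printed bound $W_0+8c\delta\sigma_b$ is less than $W_0+c$. But the equilibrium $(1,0,1)$ has welfare at least $3b(1)-2c=W_0+c$.

## 4 Aggregate effort and welfare for tree networks

The potential also replaces the case analysis used for trees in [4]. A *center* of a tree is a node of degree at least $3$. A *branch* is a path from a center to a leaf or to another center, with no center in its interior. In particular, a link between two centers is a branch. A branch is *odd* if it has an odd number of nodes that are not centers.

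**Theorem 4.1.** *Let $\delta\in[\frac12,1]$.*

*(a) If $G$ is a path on $n$ nodes, then $\lceil n/2\rceil\,e^*\le E^*(\delta,G)\le\frac{n+1}2\,e^*$.*

*(b) If $G$ is a tree with $h\ge1$ centers and $m$ branches, of which $r$ are odd, then*
$$\frac{n+r-h}2\,e^*\ \le\ E^*(\delta,G)\ \le\ \frac{n+m-h}2\,e^* .$$

The bounds coincide in (a) when $n$ is odd, and in (b) when every branch is odd. Starlike trees are the case $h=1$. Theorem 3.6 converts these estimates into bounds on welfare.

## 5 Conclusion

The main result of [4] follows from a single exchange of effort at a maximizer of the potential. The proof also separates the roles of the two entries of $\eta(G)$. The first is needed only to ensure $\delta\ge\delta_0$, which makes the exchange work and yields independent cliques. The second ensures that $\alpha-1$ cliques cannot supply more effort than $\alpha$ mutually nonadjacent agents.

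## Appendix A: Proofs

### A.1 Proof of Theorem 3.6

We follow the secant and tangent estimate of [4]. At an equilibrium $x$, all efforts are at most $1$, so $1\le\mathcal C_i(x)\le1+\delta(n-1)$. Since $b$ is increasing and concave, we have $0\le\sigma_b\le1$ and
$$b(1)+c\sigma_b\big(\mathcal C_i(x)-1\big)\ \le\ b(\mathcal C_i(x))\ \le\ b(1)+c\big(\mathcal C_i(x)-1\big).$$
If $d_i$ is the degree of $i$, then $\sum_i\mathcal C_i(x)=\sum_i(1+\delta d_i)x_i$. Summing over $i$ and subtracting $cE(x)$ therefore gives
$$W_0+c\big((1+\delta d_{\min})\sigma_b-1\big)E(x)\ \le\ W(x)\ \le\ W_0+c\,\delta d_{\max}E(x),$$
where on the left we dropped the nonnegative term $cn(1-\sigma_b)$. Apply the left inequality to an equilibrium with $E(x)=E^*$, and the right one to every equilibrium. ∎

### A.2 Proof of Theorem 4.1

A path on $k$ nodes has an independent set of size $\lceil k/2\rceil$. In (b), deleting the centers leaves a graph on $n-h$ nodes whose components are paths, exactly $r$ of which have odd order. Hence $\alpha\ge(n-h+r)/2$. Both lower bounds now follow from Theorem 3.1.

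For the upper bounds we use the identity
$$\sum_{i=1}^k(2s_i-s_i^2)-\sum_{i=1}^{k-1}s_is_{i+1}=\frac{k+1}2-\frac12\sum_{i=0}^k(1-s_i-s_{i+1})^2, \tag{4}$$
where $s_0=s_{k+1}=0$. Suppose that the nodes of $G$ are partitioned into $p$ paths, single nodes being allowed. For $x\ge0$ and $2\delta\ge1$, the potential $F(x)$ is at most the sum over these paths of the left side of (4), evaluated at the efforts along each path. Lemma 2.1 then gives $E^*\le(n+p)/2$. Taking $p=1$ proves (a).

A tree with $\ell\ge2$ leaves can be partitioned into $\ell-1$ paths. This is clear for $\ell=2$. For $\ell\ge3$, take a branch ending at a leaf and remove its nodes other than the center. They form a path, and what remains is a tree with $\ell-1$ leaves, so induction applies.

Finally, in (b), replacing each branch by a single link gives a tree with $\ell+h$ nodes and $m$ links. Hence $\ell-1=m-h$, and we may take $p=m-h$. ∎
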